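# THREE DESIGN VARIABLES MAKE B-STATIONARITY coNP-COMPLETE FOR THE DISCRETE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many design variables it takes to make B-stationarity hard to recognize, in exact arithmetic, in the optimization of a discretized obstacle problem. If the stiffness matrix is an M-matrix, the test takes polynomial time for two design variables, with a rigid or a compliant obstacle. For three design variables it is coNP-complete. This holds already for a rigid obstacle, the five-point Laplacian on a square, and a design that only raises and lowers nodes of the support. It holds even at points known to be M-stationary limits of local minimizers of the elastic mode. With a suitable linear objective, it is NP-hard to come within a fixed distance of any B-stationary design. For the same membranes, two design variables make global optimization NP-hard and can produce $2^{N^\gamma}$ contact sets on $N$ nodes, for a constant $\gamma>0$, whereas one produces at most $2N+1$. If the stiffness matrix is only positive definite, the threshold for B-stationarity drops from three variables to two.

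**Key words.** MPCC, B-stationarity, obstacle problem, M-matrix, elastic mode, computational complexity.

**AMS subject classifications.** 90C33, 90C60, 49J40.

## 1. Introduction.

The design of a membrane in contact with an obstacle is a standard mathematical program with complementarity constraints (MPCC) [9]. Anitescu [3] proved that an elastic mode approach, under assumptions on the objective and the subproblem solver, converges globally for this problem to C-stationary points. Under further assumptions the limits are M-stationary. Such points may still admit a descent direction. The property that excludes one is B-stationarity, and it is noted in [3, Section 2.2.1] that the cost of checking it may grow exponentially with the dimension.

An obstacle problem, however, has two dimensions: the number $N$ of nodes and the number $n$ of design variables, which may be very small. Its state is unique and, for the usual discretizations, obeys a maximum principle. A descent direction is merely a vector in $\mathbb R^n$. In this work we ask whether B-stationarity can be checked in polynomial time when $n$ is fixed and only the mesh grows.

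The hardness results for stationarity that we know of let the dimension grow. This is the case for local optimality in bilevel programs [16] and for piecewise affine functions [15]. Ye [17] recently proved W[1]-hardness with respect to the dimension for the latter, which leaves room for a polynomial algorithm in each fixed dimension.

Results for a fixed number of parameters concern other questions or other lower-level problems. Sugishita and Carvalho [13] showed that the global solution of a bilevel linear program is NP-hard with one upper-level variable. Positive definite complementarity problems can have exponentially long solution paths [6]. Neither phenomenon occurs for M-matrices with one parameter, as we recall in Section 2. The closest analogue of our count of contact sets is the exponential bound for monotone minimum cuts with two parameters [2].

We show that the maximum principle is worth exactly one design variable.

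| Stiffness matrix | Test is polynomial | Test is coNP-complete |
|---|---|---|
| Positive definite | $n=1$ | $n\ge2$ |
| M-matrix | $n\le2$ | $n\ge3$ |
| Five-point Laplacian on a square | $n\le2$ | $n\ge3$ |

The polynomial cases follow readily from classical theory and include compliant obstacles. The hard cases use a rigid obstacle. Our main result is the last entry of the table.

Three of our ideas have precedents. Repeated folding of a line is familiar from the study of deep networks [14]. Using an extra variable to make a recurrence monotone is in the spirit of Smale's embedding of arbitrary dynamics into competitive systems [12]. The passage from recognizing a local minimizer to locating one is modeled on Ahmadi and Zhang [1].

## 2. The Polynomial Cases.

In this section we state the problem and treat small $n$. We write $\|\cdot\|$ for the maximum norm and $s^+=\max\{s,0\}$. An M-matrix is a matrix with nonpositive off-diagonal entries and a nonnegative inverse.

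### 2.1. The Obstacle Problem and Its Stationary Points.

We use the formulation of [3, Section 5], with the signs of $y$ and $w$ reversed:

$$
\text{(OBST)}\qquad
\begin{array}{ll}
\min & f(x,z)\\
\text{sbj. to} & x\in X,\quad y=A(x)z-\phi(x),\quad w=z-\chi(x)+ky,\\
& y,w\ge0,\quad y^Tw\le0 .
\end{array}
$$

Here $X\subset\mathbb R^n$ is a box, $y,w,z\in\mathbb R^N$, and $k\ge0$ is the compliance. The obstacle is rigid if $k=0$. At a feasible point, node $i$ is *free* if $w_i>0$, *pinned* if $y_i>0$, and *degenerate* otherwise. The *contact set* is $\{i:w_i=0\}$.

At a feasible point $(x^*,y^*,w^*,z^*)$, let $A=A(x^*)$. Let $B$ and $C$ be the Jacobians at $x^*$ of $\phi(x)-A(x)z^*$ and $\chi(x)$. The linearized constraints on a direction $(d,v)$ in the variables $(x,z)$ are

$$
\begin{gathered}
y'=Av-Bd,\qquad w'=v-Cd+ky',\\
y_i'=0\ \ (i\text{ free}),\qquad w_i'=0\ \ (i\text{ pinned}),\qquad 0\le y_i'\perp w_i'\ge0\ \ (i\text{ degenerate}).
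\end{gathered}\tag{2.1}
$$

**Definition (B-stationary point).** The point is B-stationary if $\nabla_xf\,d+\nabla_zf\,v\ge0$ for every solution of (2.1) with $d$ in the tangent cone of $X$ at $x^*$.

The *recognition problem* is to decide this property from rational $A,B,C,k,\nabla f$, the types of the nodes, and the active bounds on $x$.

An instance is *affine* if $A$ is constant, $f,\phi,\chi$ are affine, $X$ is bounded, and all data are rational. Its feasible set is a finite union of polyhedra, so its B-stationary points are exactly its local minimizers.

LEMMA 2.1. *Let $A$ be positive definite (respectively, an M-matrix). Then (2.1) reduces in polynomial time to*

$$0\le u\perp Mu+Qd\ge0,\tag{2.2}$$

*where $M$ is positive definite (respectively, an M-matrix) and $v$ is linear in $(d,u)$. In particular, $v$ is a single-valued, continuous, piecewise linear, and positively homogeneous function of $d$.*

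**Proof** We have $v=(I+kA)^{-1}(w'+(C+kB)d)$. Hence $y'$ equals $A_kw'$ plus a linear function of $d$, where $A_k=(A^{-1}+kI)^{-1}$. If $A$ is positive definite, so is $A_k$. If $A$ is an M-matrix and $k>0$, then $A_k=(I-(I+kA)^{-1})/k$ has nonpositive off-diagonal entries and a nonnegative inverse.

We delete the pinned components of $w'$, eliminate the free ones, and call the remaining vector $u$. Both matrix classes are closed under principal submatrices and Schur complements, and both consist of P matrices. The last statement follows from this [4]. ⋄

### 2.2. One or Two Design Variables.

THEOREM 2.2. *Let $k\ge0$, and let $A$ be positive definite or an M-matrix.*

1. *The recognition problem is in coNP.*
2. *It is solvable in polynomial time if $n=1$.*
3. *It is solvable in polynomial time if $n=2$ and $A$ is an M-matrix.*
4. *An affine instance with $n=1$ and an M-matrix has at most $2N+1$ contact sets and can be solved globally in polynomial time.*

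**Proof** Part 1. A certificate of descent specifies which of $y_i',w_i'$ vanishes at each degenerate node. It is verified by linear programming.

Part 2. By homogeneity it suffices to solve (2.2) for $d=\pm1$. This takes polynomial time if $M$ is positive definite [8]. The case of an M-matrix is contained in the next part.

Part 3. The tangent directions with $\|d\|=1$ form at most four segments. On one of them write $Qd=q(\tau)$, with $q$ affine and $\tau\in[0,1]$. For an M-matrix, the solution $u(\tau)$ is the componentwise least point of the polyhedron $\{u\ge0:Mu+q(\tau)\ge0\}$ [5]. It can therefore be computed by linear programming.

Moreover, $u_i(\tau)=0$ if and only if this polyhedron contains a point with $u_i=0$. Such $\tau$ form a closed interval, possibly empty, whose ends are found by two linear programs. Between consecutive ends of these intervals the support $J$ of $u$ is constant, so $u_J=-M_{JJ}^{-1}q_J(\tau)$ is affine. Hence the linearized objective attains its minimum on the segment at one of at most $2N+2$ known points.

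Part 4. The elimination in Lemma 2.1 turns the state constraints into $0\le w\perp A_kw+q(x)\ge0$ with $q$ affine, and the argument of Part 3 applies. As $x$ increases, each node enters and leaves the contact set at most once. ⋄

## 3. A Third Variable Removes the Negative Coefficients.

We reduce from PARTITION, which is NP-complete [7]. Given positive integers $a_1,\dots,a_m$ in binary, it asks whether some $\varepsilon\in\{\pm1\}^m$ is *balanced*, that is, satisfies $\sum_j\varepsilon_ja_j=0$.

### 3.1. A Recurrence in Two Variables.

Put

$$
H=\sum_{j=1}^ma_j,\qquad \theta_j=3^{m-j}H,\quad\theta_{m+j}=\theta_j+a_j\quad(1\le j\le m),\qquad R=1+\sum_{j=1}^{2m}\theta_j .
$$

For $(s,t)\in\mathbb R^2$ we make two passes of $m$ folds each:

$$
s_1=s_{m+1}=s,\qquad s_j'=\theta_jt-|s_j|\quad(1\le j\le2m),\qquad s_{j+1}=s_j'\quad(j\ne m,2m).
$$

We define $G(s,t)=2|s_m'|+2|s_{2m}'|-t$ and $s^\varepsilon=\sum_{j\le m}\varepsilon_j\theta_j$. The numbers $s^\varepsilon$ are distinct and differ by multiples of $2H$.

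LEMMA 3.1.

1. *If no sign vector is balanced, or if $t\le0$, then $G(s,t)\ge\|(s,t)\|/R$.*
2. *At $(s^\varepsilon,1)$ we have $|s_j|\ge1$ for $j\le m$, and the signs of $s_1,\dots,s_m$ determine $\varepsilon$. If $\varepsilon$ is balanced, then $G(s^\varepsilon,1)=-1$.*

**Proof** Part 1. Since $s_j=\pm(\theta_jt-s_j')$, there are sign vectors $\varepsilon,\varepsilon'$ with

$$s=ts^\varepsilon\pm s_m'=t\Big(s^{\varepsilon'}+\sum_j\varepsilon_j'a_j\Big)\pm s_{2m}'.$$

Let $S=|s_m'|+|s_{2m}'|$. The first equality gives $|s|\le S+(R-1)|t|$, so it suffices to show that $G\ge\max\{S,|t|\}$. This is clear if $t\le0$. If no sign vector is balanced, the integer $s^\varepsilon-s^{\varepsilon'}-\sum_j\varepsilon_j'a_j$ is nonzero, whether or not $\varepsilon=\varepsilon'$. Then $S\ge|t|$, and $G=2S-t\ge S$.

Part 2. Within either pass, each $\theta_j$ exceeds the sum of its successors by at least one. Hence, if $t=1$ and $s_j$ is a signed sum of $\theta_j$ and its successors, then $|s_j|\ge1$ and $s_j'$ is a signed sum of the successors. Therefore $s_m'=0$ at $(s^\varepsilon,1)$. Running the first pass backward recovers $s^\varepsilon$ from the signs of the $s_j$. If $\varepsilon$ is balanced, then $s^\varepsilon=\sum_j\varepsilon_j\theta_{m+j}$, and so $s_{2m}'=0$ as well. ⋄

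THEOREM 3.2. *For every fixed $n\ge2$, the recognition problem is coNP-complete for affine instances with $k=0$ and $A$ symmetric positive definite.*

**Proof** Unused variables can be added, so let $n=2$, $x=(s,t)$, and $X=[-1,1]^2$. Let $u_1,\dots,u_N$, with $N=2m+2$, be the positive parts of $s_1,\dots,s_m,s_m',s_{m+1},\dots,s_{2m},s_{2m}'$. Since $|s|=2s^+-s$, we can write

$$u_i=\Big(q_i(x)+\sum_{j<i}\omega_{ij}u_j\Big)^+,\qquad G=g(x,u),$$

with integers $\omega_{ij}$ and integer linear forms $q_i,g$. Let $\Gamma\ge2$ bound the absolute row and column sums of $(\omega_{ij})$ and the $\ell_1$ norms of these forms.

Let $A$ be symmetric, with unit diagonal and $A_{ij}=-\eta^{i-j}\omega_{ij}$ for $i>j$. For $0<\eta<1/(2\Gamma)$ it is diagonally dominant, hence positive definite. Take $\phi_i=\eta^iq_i$, $\chi=0$, and $f=g(x,\tilde u)$, where $\tilde u_i=\eta^{-i}z_i$. The constraints become

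$$\tilde u_i=\Big(q_i(x)+\sum_{j<i}\omega_{ij}\tilde u_j+\sum_{j>i}\eta^{2(j-i)}\omega_{ji}\tilde u_j\Big)^+ .$$

Induction on $i$ gives $\|u\|\le\Gamma^{N+1}\|x\|$ and $\|\tilde u-u\|\le\Gamma^{N+1}\eta^2\|\tilde u\|$. Thus some $\eta$ of polynomial bit length ensures $|f-G|\le\|x\|/(2R)$. By Lemma 3.1 and homogeneity, the origin is B-stationary if and only if no sign vector is balanced. ⋄

### 3.2. A Monotone Recurrence in Three Variables.

The fold $-|s|=s-2s^+$ has a negative coefficient, which an M-matrix cannot transmit. We therefore let a new design variable supply all the numbers $-s_j^+$ in advance, at widely separated scales. A single check at the end verifies that it supplied them correctly.

Let $K=32mR^2$. For $x\in\mathbb R^3$ set $s=2R^2x_1$, $p_1=2R^2x_2$, and $t=x_3$. Put $\sigma_1=\sigma_{m+1}=s$ and

$$
\sigma_j'=\sigma_j+2p_j+\theta_jt,\qquad p_{j+1}=K(p_j+\sigma_j^+)\qquad(1\le j\le2m),\tag{3.1}
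$$

with $\sigma_{j+1}=\sigma_j'$ for $j\ne m,2m$. We define

$$
\begin{aligned}
\alpha(x)&=4(\sigma_m')^++4(\sigma_{2m}')^++2p_{2m+1}^++x_2+x_3,\\
\beta(x)&=2\sigma_m'+2\sigma_{2m}'+p_{2m+1}+x_2+2x_3 ,
\end{aligned}
$$

so that $\alpha-\beta=2|\sigma_m'|+2|\sigma_{2m}'|-t+|p_{2m+1}|$.

LEMMA 3.3.

1. *If no sign vector is balanced, or if $x_3\le0$, then $\alpha(x)-\beta(x)\ge\|x\|/(2R)$.*
2. *For each $\varepsilon$ there is a point $x^\varepsilon$ with $\|x^\varepsilon\|=x_3^\varepsilon=1$ at which $|\sigma_j|\ge7/8$ for $j\le m$. The signs of these $\sigma_j$ determine $\varepsilon$. If $\varepsilon$ is balanced, then $0\le\alpha(x^\varepsilon)\le\beta(x^\varepsilon)-1/2$.*
3. *At $x=(0,-1,0)$ we have $\alpha,\beta\le-1$.*

**Proof** Let $D=\max_{j\le2m+1}|p_j|$ and $\rho=\max\{|s|,|t|,|p_{2m+1}|\}$. From (3.1),

$$p_j=-\sigma_j^++p_{j+1}/K,\qquad \sigma_j'=\theta_jt-|\sigma_j|+2p_{j+1}/K .$$

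Each fold is nonexpansive and each pass has $m$ steps. Hence

$$|\sigma_j-s_j|\le2mD/K,\qquad|\sigma_j'-s_j'|\le2mD/K.\tag{3.2}$$

Since $|s_j|\le R\rho$, we obtain $|p_j|\le R\rho+(2m+1)D/K\le R\rho+D/2$ for $j\le2m$. Therefore $D\le2R\rho$, which also gives $\|x\|\le\rho$. Using (3.2) again,

$$\Big|\,\alpha-\beta-G(s,t)-|p_{2m+1}|\,\Big|\le\frac{8mD}K\le\frac\rho{2R}.\tag{3.3}$$

Part 1. Lemma 3.1 gives $G+|p_{2m+1}|\ge\rho/R$, and (3.3) gives the claim.

Part 2. Fix $(s,t)=(s^\varepsilon,1)$. Every quantity in (3.1) is continuous and nondecreasing in $p_1$, and so is $p_{2m+1}-K^{2m}p_1$. Thus some $p_1$ gives $p_{2m+1}=0$, and this choice defines $x^\varepsilon$.

At this point $\rho\le R$ and $D\le2R^2$. Hence $|x_1|,|x_2|\le1$, and the errors in (3.2) are at most $1/8$. The claims follow from Lemma 3.1, from (3.3), and from $x_2+x_3\ge0$.

Part 3. By induction, all $\sigma_j$, $\sigma_j'$, and $p_j$ are nonpositive at this point. ⋄

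## 4. A Membrane Can Evaluate the Recurrence.

Three difficulties remain. Signals in a planar mesh cannot cross, the design is to act only on the support, and the five-point Laplacian has no adjustable coefficients. We deal with them in this order.

### 4.1. Computations Without Crossings.

**Definition (list program).** A list program starts from a list of rational linear forms in $x$ and applies a sequence of the following instructions.

- *Copy* replaces an entry $r$ by two adjacent entries $r,r$.
- *Merge* replaces two adjacent entries by their sum.
- *Erase* deletes an entry.
- *Scale* multiplies an entry by a nonnegative rational number.
- *Inject* adds a rational linear form in $x$ to an entry.
- *Test* marks some entries, called its *sites*. A *rectifying* test replaces them by their positive parts. A *passive* test leaves them unchanged.

The *value* $g_\pi(x)$ of a site $\pi$ is its entry just before the test. The program is *elementary* if it neither scales nor injects, and every initial entry is $0$ or $\pm x_i$. Sizes of programs are measured in bits.

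LEMMA 4.1. *One can construct in polynomial time a list program that ends with the list $(\alpha,\beta)$ and has rectifying sites with values $\sigma_1,\dots,\sigma_m$.*

**Proof** We avoid crossings by keeping many copies. Start with an alternating list $\sigma_1,p_1,\sigma_1,p_1,\dots$ of length $2m+4$. In stage $j$, visit all entries but the first, from right to left, so that the left neighbor still has its old value.

- At an entry $\sigma_j$, copy the left neighbor $p_j$, double the copy, merge it with $\sigma_j$, and inject $\theta_jt$.
- At an entry $p_j$, copy the left neighbor $\sigma_j$, rectify the copy, merge it with $p_j$, and scale by $K$.

Then erase the first entry. The list now alternates between $\sigma_j'$ and $p_{j+1}$ and is shorter by one.

After stage $m$, erase the first entry if it is $p_{m+1}$. The list then begins with $\sigma_m'$, which we leave untouched from now on. Reset the other copies of $\sigma_m'$ to $s$ by scaling by zero and injecting. Run the remaining $m$ stages on the rest of the list, which has length at least $m+2$.

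After erasing any surplus entry, we have one copy each of $\sigma_m'$, $\sigma_{2m}'$, and $p_{2m+1}$. From these we can form either $\alpha$ or $\beta$. Two such programs side by side produce both. ⋄

**Definition (array program).** An array program acts on a fixed row of registers $r_1,\dots,r_W$ by scaling, injecting, testing, and the additions $r_{j+1}\leftarrow r_{j+1}+r_j$.

An addition is a copy followed by a merge, so every array program is a list program. The converse also holds.

LEMMA 4.2. *A list program can be converted in polynomial time into an array program with the same tests and site values, in which each register is a site at most once. If the list program is elementary, the array program does not inject, scales only by zero, and has initial values $0$ or $\pm x_i$.*

**Proof** Keep the list in consecutive registers, with zeros elsewhere. An entry moves one place to the right, into a zero register, by an addition followed by a scaling by zero.

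To copy an entry, move the entries on its right, beginning with the last, and then add. To merge, add and then clear the left register. To erase, clear the register. In the last two cases, close the gap by moving the entries on its left.

Before each test, move the whole list to the right by its own length. The right end never moves left, so the test takes place in registers not used before. Each instruction costs at most quadratically many steps in the length of the list. ⋄

LEMMA 4.3. *Given a list program and a rational $\delta>0$, one can construct in polynomial time an elementary program with corresponding tests whose site values $\tilde g_\pi$ satisfy*

$$|\tilde g_\pi(x)/\Lambda_\pi-g_\pi(x)|\le\delta\|x\|\qquad\text{for all }x.$$

*Here $\Lambda_\pi$ is a positive integer that is the same for all sites of one test.*

**Proof: Removing the injections.** Pass to the array program of Lemma 4.2. Let $T$ be its number of instructions, and let $\Gamma\ge2$ bound its multipliers and the $\ell_1$ norms of its linear forms. Replace every zero multiplier by $\eta\in(0,1)$, and call the result $\Pi$.

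With or without this change, all registers stay below $(2\Gamma)^{T+1}\|x\|$ in modulus. Each instruction is $\Gamma$-Lipschitz in the registers. Hence the site values change by at most $T\eta(2\Gamma)^{2T+1}\|x\|$. This is at most $\delta\|x\|$ for some $\eta$ of polynomial bit length.

Let $\Pi'$ be obtained from $\Pi$ by deleting all injections and adding a linear form $b_j$ to the initial value of each register $j$. To choose the $b_j$, consider a vector $\Delta$ of linear forms that evolves as follows. It starts at $(b_j)$ and undergoes the additions and scalings of $\Pi$. When $\Pi$ injects a form, that form is subtracted from the same component of $\Delta$. Tests leave $\Delta$ unchanged.

All multipliers are positive, and additions act only to the right. Therefore, at any time, $\Delta_j$ is a positive multiple of $b_j$ plus a combination of $b_1,\dots,b_{j-1}$ and the injected forms. We require $\Delta_j=0$ at the one moment when register $j$ is a site, and $b_j=0$ if it never is. This is a nonsingular triangular system, which is solved in polynomial time.

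By induction on the instructions, the registers of $\Pi'$ always equal those of $\Pi$ plus $\Delta$. The only nonlinear steps are tests, and there the tested registers agree. Thus $\Pi'$ and $\Pi$ have the same site values.

**Proof: Removing the scalings.** Regard $\Pi'$ as a list program. An entry $r$ can be multiplied by a positive integer $p$ with $O(1+\log p)$ elementary instructions. Indeed, copy it and apply Horner's rule in base two to the right copy. Doubling that copy and adding $r$ to it each take one copy and one merge. Finally, erase $r$.

We maintain the list of $\Pi'$ multiplied by a positive integer $\Lambda$. Initially $\Lambda$ is a common denominator of the initial forms, and each resulting integer form is assembled from adjacent entries $0$ or $\pm x_i$. To scale an entry by $p/q$, we multiply it by $p$ and multiply all other entries, and $\Lambda$, by $q$. ⋄

### 4.2. The Five-Point Laplacian.

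**Definition (unit membrane).** Take a square grid. Each boundary node, that is, each node of the support, has a prescribed height $0$, $\pm x_1$, $\pm x_2$, or $\pm x_3$. Each of the $N$ interior nodes is labeled free, pinned, or degenerate. The associated constraints of (OBST) have $k=0$, $X=[-1/5,1/5]^3$, and the following data.

- The matrix $A$ has diagonal entries $4$ and entries $-1$ for adjacent interior nodes.
- The obstacle $\chi_i$ is $-1$ at nodes labeled free and $0$ elsewhere.
- The term $\phi_i(x)$ is the sum of the heights of the adjacent support nodes, minus $1$ if $i$ is labeled pinned.

At $x=0$ the state is $z=0$, and the labels are the actual types of the nodes. Let $v(x)$ solve (2.1) at this point with $d=x$, and extend it by the heights of the support. If $\bar v_i$ denotes the mean of $v$ over the four neighbors of $i$, then (2.1) reads

$$v_i=\bar v_i\ \ (\text{free}),\qquad v_i=0\ \ (\text{pinned}),\qquad v_i=\bar v_i^{\,+}\ \ (\text{degenerate}).\tag{4.1}$$

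Thus $|v|$ is discretely subharmonic, and $\|v(x)\|\le\|x\|$. For $x\in X$, the choice $z=v(x)$ gives $w_i=1+v_i>0$ at free nodes and $y_i=1-4\bar v_i>0$ at pinned nodes. Therefore

$$z(x)=v(x)\qquad\text{for all }x\in X.\tag{4.2}$$

THEOREM 4.4. *Given a list program and a rational $\delta\in(0,1)$, one can construct in polynomial time a unit membrane and, for each site $\pi$, a node $i(\pi)$ and a rational $\lambda_\pi>0$ with the following properties. There are functions $\hat g_\pi$ with $|\hat g_\pi(x)-g_\pi(x)|\le\delta\|x\|$ such that*

1. *$v_{i(\pi)}=\lambda_\pi\hat g_\pi$ at a passive site;*
2. *at a rectifying site, the node $i(\pi)$ is degenerate, $v_{i(\pi)}=\lambda_\pi\hat g_\pi^+$, and $\bar v_{i(\pi)}<0$ whenever $\hat g_\pi<0$;*
3. *all sites of one test have the same $\lambda_\pi$.*

**Proof: Layout.** Apply Lemma 4.3 with $\delta/2$, and then Lemma 4.2. We obtain an array program with $W$ registers and $T$ instructions, each of which adds, clears, or tests. Let $L=2W+T$. We draw this program on the coarse grid $\{0,\dots,L+1\}^2$, whose points (row, column) we call *junctions*. We declare some edges *open* and give each junction in use a *depth*.

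For $1\le j\le W$, give the boundary junction $(0,2j)$ the initial value of $r_j$ as its height. All other heights are zero. Open the path of straight segments

$$(0,2j)\to(j,2j)\to(j,j)\to(2W-j,j).$$

These paths are disjoint, and each has length $2W$. Along each path, depth is the distance traveled from its start.

For $0\le\tau\le T$, the junction $(2W+\tau-j,\,j)$ represents $r_j$ after $\tau$ instructions and has depth $2W+\tau$. For $\tau\ge1$, open the edge that enters it from the preceding row, unless instruction $\tau$ clears $r_j$. Open the edge that enters it from the preceding column exactly when instruction $\tau$ adds $r_{j-1}$ to $r_j$. All other edges are closed.

Every open edge joins a *parent* to a *child* whose depth is larger by one. Each junction has at most two parents, and the sites of one test have equal depth. The program is executed by giving each interior junction in use the sum of the values of its parents, and taking the positive part at rectifying sites. We call the resulting values *ideal*. Their moduli are at most $2^L\|x\|$.

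**Proof: The membrane.** Refine the grid by an even factor $\ell$, so that each coarse edge becomes a channel of $\ell$ fine edges. Label as pinned all interior nodes off the coarse grid lines, the midpoints of closed channels, and the unused junctions. Label the junctions of rectifying sites degenerate. All other interior nodes are free.

The two lateral neighbors of a channel node are pinned. Along an open channel from $P$ to $Q$, with nodes numbered $0,\dots,\ell$, equation (4.1) is therefore $4v_h=v_{h-1}+v_{h+1}$. Its solution is

$$v_h=\frac{U_{\ell-h}v_P+U_hv_Q}{U_\ell},\qquad U_0=0,\quad U_1=1,\quad U_{h+1}=4U_h-U_{h-1}.$$

On the half of a closed channel next to $P$, the same formula holds with $-v_P$ in place of $v_Q$, since it then vanishes at $h=\ell/2$.

Let $P$ be an interior junction in use, with $\nu_P$ closed channels. Put

$$E_P=\sum_{PQ\text{ open}}v_Q-\nu_Pv_P,\qquad\kappa=\frac1{4(U_\ell-U_{\ell-1})}.$$

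The differences $U_h-U_{h-1}$ at least triple at each step, so $\kappa\le2^{-\ell}$. Summing over the four channels at $P$, we get

$$4(v_P-\bar v_P)=\frac{v_P-\kappa E_P}{\kappa U_\ell}.$$

Hence $v_P=\kappa E_P$ if $P$ is free, and $v_P=\kappa E_P^+$ if $P$ is degenerate. In the second case, $E_P<0$ implies $\bar v_P<0$.

**Proof: The error.** Let $V_P=\kappa^{-\operatorname{depth}P}v_P$ and $e_P=\kappa^{1-\operatorname{depth}P}E_P$. Then $V_P$ equals $e_P$ or $e_P^+$, according to the label of $P$, and

$$e_P=\sum_{Q\text{ parent}}V_Q+\kappa^2\sum_{Q\text{ child}}V_Q-\kappa\nu_PV_P .$$

Let $Z$ be the maximum of $|V_P|$ over all junctions in use. The last two terms together have modulus at most $4\kappa Z$. By induction on the depth, $e_P$ and $V_P$ differ from their ideal counterparts by at most $2^{L+2}\kappa Z$. In particular, $Z\le2^L\|x\|+2^{L+2}\kappa Z$.

Choose the least even $\ell$ with $2^{2L+3-\ell}\le\delta/2$. Then $Z\le2^{L+1}\|x\|$, and the errors are at most $\delta\|x\|/2$. For the junction $P=i(\pi)$ of a site $\pi$, we take $\hat g_\pi=e_P/\Lambda_\pi$ and $\lambda_\pi=\Lambda_\pi\kappa^{\operatorname{depth}P}$. The side $(L+1)\ell$ of the grid is polynomial in the input size. ⋄

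## 5. With Three Design Variables B-Stationarity Is Hard.

We append to the program of Lemma 4.1 one test of both entries $\alpha,\beta$, and apply Theorem 4.4 with $\delta=1/(8R)$. Let $i_1,i_2$ be the nodes of this test, $\lambda$ their common factor, and $\hat\alpha,\hat\beta$ the approximate values. Whether the test is rectifying or passive, Lemma 3.3 gives

$$\hat\alpha(x)-\hat\beta(x)\ge\frac{\|x\|}{4R}\qquad\text{if no sign vector is balanced, or if }x_3\le0,\tag{5.1}$$

$$\hat\beta(x^\varepsilon)\ge\hat\alpha(x^\varepsilon)^++\frac14\qquad\text{if }\varepsilon\text{ is balanced}.\tag{5.2}$$

To connect the result with [3], let $F$ be the residual of the two equations of (OBST). The elastic mode subproblem, with its slack variables eliminated, is

$$\min\ f(x,z)+c\,(\|F(x,y,w,z)\|+y^Tw)\qquad\text{sbj. to}\quad x\in X,\quad y,w\ge0.\tag{5.3}$$

A feasible point is M-stationary if it has MPCC multipliers [3, 11] such that, at each degenerate node, the multipliers of $y_i\ge0$ and $w_i\ge0$ are both positive or have product zero.

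THEOREM 5.1. *For unit membranes with an objective of the form $z_{i_1}-z_{i_2}$, it is coNP-complete to decide whether the design $x=0$ is B-stationary. The problem remains coNP-hard on instances where this point is M-stationary and is a limit of local minimizers of (5.3) as $c\to\infty$.*

**Proof** Membership in coNP is Part 1 of Theorem 2.2. For hardness, let the last test be rectifying. By (4.2), the objective at the design $x$ is $\lambda(\hat\alpha^+-\hat\beta^+)$, and it is positively homogeneous. If no sign vector is balanced, it is nonnegative by (5.1). If $\varepsilon$ is balanced, $x^\varepsilon$ is a descent direction by (5.2).

The nodes $i_1,i_2$ are degenerate, and the equation $w=z-\chi$ gives $f=w_{i_1}-w_{i_2}$. Hence there are MPCC multipliers in which those of $y\ge0$ all vanish, and the point is M-stationary.

Now consider the feasible point with design $c^{-1/2}(0,-1,0)$, for large $c$. By Part 3 of Lemma 3.3, $\hat\alpha$ and $\hat\beta$ are negative there. Thus $f=0$, and $y_{i_2}=-4\bar v_{i_2}$ is a fixed positive multiple of $c^{-1/2}$. At all nearby points that are feasible for (5.3),

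$$f\ge w_{i_1}-w_{i_2}-2\|F\|\ge-\frac{y^Tw}{y_{i_2}}-2\|F\| .$$

For large $c$ we have $c\ge2$ and, locally, $cy_{i_2}>1$. The point is then a local minimizer of (5.3). Its design tends to $0$ as $c\to\infty$. ⋄

The numbers in these instances are bounded by an absolute constant, so the hardness is in the strong sense. Adding unused variables covers every $n\ge3$. Since only the gradient of $f$ matters for recognition, coNP-completeness also holds for the least-squares objective $\frac12\|z-z^d\|_2^2$ with $z^d\in\{0,\pm1\}^N$.

Some solvers verify B-stationarity by solving a linear program with complementarity constraints [10]. One might hope to avoid a hard verification by moving to a different B-stationary point. The next result excludes this in the worst case.

THEOREM 5.2. *Unless P = NP, no polynomial-time algorithm finds, for every unit membrane with a rational linear objective, a point of $X$ at distance less than $1/10$ from some B-stationary design.*

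**Proof** Let the last test be passive, and put $\Phi=v_{i_1}-v_{i_2}=\lambda(\hat\alpha-\hat\beta)$.

A local minimizer of $\Phi$ on the plane $x_3=1$ minimizes $\Phi$ over a polyhedral piece of (4.1) that contains it. Its value is therefore the optimal value of a linear program in the $N+3$ variables $(x,v)$, with integer coefficients of modulus at most $4$. By Cramer's rule, this value is zero or has modulus at least $\eta_0=1/\big((N+3)!\,4^{N+3}\big)$.

Take $\eta=\frac12\min\{\eta_0,\lambda/(4R)\}$ and $f=z_{i_1}-z_{i_2}+\eta x_3$. The B-stationary designs are the local minimizers on $X$ of the positively homogeneous function $\Phi_\eta=\Phi+\eta x_3$. By homogeneity, each of them satisfies $\Phi_\eta\le0$, with equality if it is interior to $X$.

If no sign vector is balanced, (5.1) shows that $\Phi_\eta>0$ away from the origin. The origin is then the only B-stationary design.

If some sign vector is balanced, (5.2) shows that the origin is not B-stationary. Suppose that $x\ne0$ is an interior B-stationary design. Then $\Phi_\eta(x)=0$, so $x_3>0$ by (5.1). Hence $x/x_3$ is a local minimizer of $\Phi$ on the plane $x_3=1$ with value $-\eta$, which contradicts $0<\eta<\eta_0$. All B-stationary designs therefore have norm $1/5$.

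Comparing the norm of the algorithm's output with $1/10$ thus decides PARTITION. ⋄

Finally, we show that Part 4 of Theorem 2.2 does not extend to two design variables.

THEOREM 5.3. *Consider unit membranes with $x_3$ fixed at $1/5$, so that $n=2$.*

1. *It is NP-complete to decide whether the minimum of $z_{i_1}-z_{i_2}$ is negative.*
2. *There is a constant $\gamma>0$ such that, for infinitely many $N$, some such membrane with $N$ interior nodes has at least $2^{N^\gamma}$ contact sets.*

**Proof** The designs $x^\varepsilon/5$ are admissible. Hence the reduction of Theorem 5.1 proves the hardness in Part 1. A contact set serves as a certificate, verified by linear programming.

For Part 2, take $a_1=\dots=a_m=1$, so that $N$ is bounded by a polynomial in $m$. Consider the nodes of $m$ rectifying sites with values $\sigma_1,\dots,\sigma_m$. At $x^\varepsilon$ these values have modulus at least $7/8>\delta$. By Theorem 4.4 and (4.2), the $j$th node is in contact at the design $x^\varepsilon/5$ exactly when $\sigma_j(x^\varepsilon)<0$. By Lemma 3.3, the $2^m$ contact sets obtained in this way are distinct. ⋄

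## 6. Conclusions.

For the obstacle problem with an M-matrix, B-stationarity can be recognized in polynomial time with two design variables (Theorem 2.2). With three, the question is coNP-complete for the five-point Laplacian and a rigid obstacle, even at M-stationary limits of local minimizers of the elastic mode (Theorem 5.1). Locating a B-stationary design is then NP-hard as well (Theorem 5.2). Without the maximum principle, two variables suffice for hardness (Theorem 3.2). With it, two variables suffice to make global optimization hard and the number of contact sets superpolynomial (Theorem 5.3).

These are worst-case results about exact stationarity, and the descent slopes in our instances are exponentially small. Some such feature is unavoidable. For a unit membrane, $|v(x)-v(x')|$ is subharmonic by (4.1), so $v_{i_1}-v_{i_2}$ is 2-Lipschitz. Sampling $O(\delta^{-2})$ directions therefore detects descent whenever some unit direction has slope at most $-\delta$.

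We do not know whether the hardness persists for the five-point Laplacian with a fixed positive compliance, or when the support can only be raised and tilted as a rigid body.

## REFERENCES

[1] A. A. AHMADI AND J. ZHANG, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Mathematical Programming, 195 (2022), pp. 783–792.

[2] M. ALLMAN, V. LO, AND S. T. MCCORMICK, *Complexity of source-sink monotone 2-parameter min cut*, Operations Research Letters, 50 (2022), pp. 84–90.

[3] M. ANITESCU, *Global convergence of an elastic mode approach for a class of mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 16 (2005), pp. 120–145.

[4] R. W. COTTLE, J.-S. PANG, AND R. E. STONE, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[5] R. W. COTTLE AND A. F. VEINOTT, JR., *Polyhedral sets having a least element*, Mathematical Programming, 3 (1972), pp. 238–249.

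[6] Y. FATHI, *Computational complexity of LCPs associated with positive definite symmetric matrices*, Mathematical Programming, 17 (1979), pp. 335–344.

[7] M. R. GAREY AND D. S. JOHNSON, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[8] M. KOJIMA, S. MIZUNO, AND A. YOSHISE, *A polynomial-time algorithm for a class of linear complementarity problems*, Mathematical Programming, 44 (1989), pp. 1–26.

[9] J. OUTRATA, M. KOČVARA, AND J. ZOWE, *Nonsmooth Approach to Optimization Problems with Equilibrium Constraints*, Kluwer, Dordrecht, 1998.

[10] A. POZHARSKIY, F. PACAUD, M. DIEHL, AND A. NURKANOVIĆ, *CCOpt: An open-source solver for large-scale mathematical programs with complementarity constraints*, arXiv:2604.18726, 2026.

[11] H. SCHEEL AND S. SCHOLTES, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

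[12] S. SMALE, *On the differential equations of species in competition*, Journal of Mathematical Biology, 3 (1976), pp. 5–7.

[13] N. SUGISHITA AND M. CARVALHO, *Complexity of bilevel linear programming with a single upper-level variable*, preprint, 2025.

[14] M. TELGARSKY, *Benefits of depth in neural networks*, in Proceedings of the 29th Conference on Learning Theory, 2016, pp. 1517–1539.

[15] L. TIAN AND A. M.-C. SO, *Testing approximate stationarity concepts for piecewise affine functions*, arXiv:2501.03224, 2025.

[16] L. VICENTE, G. SAVARD, AND J. JÚDICE, *Descent approaches for quadratic bilevel programming*, Journal of Optimization Theory and Applications, 81 (1994), pp. 379–399.

[17] Y. YE, *Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses*, arXiv:2605.10219, 2026.
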